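# Sharp Thresholds for Lossless Binary and Ternary Compression of Deep Networks on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary and ternary activations make a deep neural network cheaper to store and to run, and one would like to know when they come at no cost. Gu et al. showed that, on high-dimensional Gaussian mixtures, the conjugate kernel (CK) and the neural tangent kernel (NTK) of a wide network are each determined by four scalars $(\alpha_1,\alpha_2,\alpha_3,\tau)$. They proposed to match these scalars with a network whose weights and activations lie in $\{0,\pm1\}$ up to scaling. We determine exactly when such a match exists. For normalized data, a ternary network can reproduce the kernel on all mixtures if and only if $(\alpha_1+\alpha_3)/\tau^2\le 0.8098\ldots$. For binary activations the threshold is $2/\pi$. Above the threshold, no architecture, depth, width or weight precision helps. At or below it, two hidden layers with ternary weights suffice. In particular, the CK of a centered ReLU network can be ternarized exactly when its depth is at least three, and binarized exactly when its depth is at least four. The proof rests on a new sharp inequality for the first two Hermite levels of a ternary function.

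## 1 Introduction

Quantized deep neural networks (DNNs) often perform almost as well as their full-precision counterparts, but it is hard to say in advance when they will. For very wide networks the question has a precise form, because training is governed by a kernel matrix. One can ask whether a quantized network is able to produce the same matrix.

Gu et al. [1] studied this question for $n$ points from a Gaussian mixture in dimension $p\asymp n$. Their analysis reduces the CK and the NTK to four parameters each. Corollary 1 of [1] then asserts that every centered fully-connected network has a quantized equivalent. This requires a system of matching equations to be solvable, and the system is treated there by numerical least squares. Even where it has no solution, a better architecture might succeed.

In this paper we settle the question for all architectures at once. The parameter $\alpha_1$ weights the linear part of the kernel, and $\alpha_3$ weights a low-rank term that compares class covariances. We show that these two terms draw on one budget, and we compute that budget exactly.

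### 1.1 Our contributions

1. Theorem 1 gives the largest fraction of the second moment of a binary or ternary function that can lie on Hermite levels one and two together.
2. Theorem 2 gives a necessary and sufficient condition for lossless binary or ternary compression.
3. Corollary 1 finds the least ridge shift that restores losslessness. It also finds, asymptotically within two bits, the precision needed when the activation levels are arbitrary. Corollary 2 settles ReLU networks of every depth. These results show that Corollary 1 of [1] does not hold in the generality stated.

### 1.2 Related work

**Kernel-preserving quantization.** The closest works are [1] and its one-layer predecessor [2], whose ternary features match the kernel up to a multiple of the identity. The matching method is applied to implicit networks in [3], and low-precision Fourier features are analyzed in [4]. These papers study particular constructions, whereas our lower bound covers every quantized representation.

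**Scalar quantization.** Our two constants are classical: they are the fractions of variance retained by the optimal two- and three-level quantizers of a normal variable [5, 6]. The corresponding bound for Hermite level one is elementary, and underlies the "$2/\pi$ theorem" of [7]. The same level-one ratio governs quantized spectral clustering [8].

**Gaussian polynomials.** Sharp comparisons with the normal law for a variable in a *single* Wiener chaos were recently obtained in [9], and we claim no novelty for a single level. Compression depends on the *sum* of two levels. Extremal problems for Gaussian quadratic forms were reduced to small families in [10], and Gaussian scale mixtures yield sharp inequalities for symmetric laws [11]. Our laws are not symmetric. We embed them in the two-sided version of Bondesson's class [12] and apply a maximum principle in that class.

### 1.3 Notations and organization of the paper

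We write $\|\cdot\|$ for Hilbert and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\xi$ for a standard normal variable, with density $\varphi$. "With high probability" means with probability tending to one.

Section 2 sets up the problem, Section 3 states the results, Section 4 evaluates them for ReLU networks, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2 Preliminaries

The columns $x_i$ of $X\in\mathbb R^{p\times n}$ are independent and fall into a fixed number of classes. Class $a$ contains $n_a$ points with law $\mathcal N(\mu_a/\sqrt p,\,C_a/p)$.

**Assumption 1 (High-dimensional mixtures).** As $p\to\infty$, we have $p/n\to c\in(0,\infty)$, and each $n_a/n$ converges in $(0,1)$. Moreover, $\|\mu_a\|=O(1)$, $\|C_a\|=O(1)$, $\operatorname{tr}C_a=p+O(\sqrt p)$, and $\sum_a\frac{n_a}{n}\operatorname{tr}C_a=p$.

This is the setting of [1], rescaled so that the data scale $\tau_0$ there equals one. We fix the sequence $n=n(p)$ throughout.

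Let $J$ be the matrix of class indicators, $T_{ab}=\operatorname{tr}(C_aC_b)/p$, and $\chi_i=\|x_i-\mathbb Ex_i\|^2-1$. For $\alpha=(\alpha_1,\alpha_2,\alpha_3,\tau)$ with $\alpha_j\ge0$ and $\tau>0$, set

$$\tilde K_\alpha=\alpha_1X^{\sf T}X+\alpha_2\chi\chi^{\sf T}+\frac{\alpha_3}{p}JTJ^{\sf T}+(\tau^2-\alpha_1)I_n,\qquad \gamma=\frac{\alpha_1+\alpha_3}{\tau^2}.\tag{1}$$

Consider a fully-connected network with centered activations, and define its CK and NTK by the usual Gaussian recursions. By Theorems 1 and 2 of [1], each kernel is within $o(1)$ of some $\tilde K_\alpha$ in spectral norm, where $\alpha$ does not depend on the mixture. We therefore take (1) as the target.

**Definition 1 (Quantized representations).** A *representation* is, for each $p$, a map $\phi(x)=(f_\omega(x))_\omega\in L^2(m)$, where $m$ is a finite measure and $f$ is jointly measurable. It may be random, but it is independent of the data and its law does not depend on the mixture. It is

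- *binary* if every $f_\omega$ takes values in $\{\pm1\}$;
- *ternary* if every $f_\omega$ takes values in $\{0,\pm1\}$;
- *$q$-valued* if every $f_\omega$ takes at most $q$ real values, which may depend on $\omega$.

Its kernel matrix is $K_\phi=[\langle\phi(x_i),\phi(x_j)\rangle]_{i,j}$. It is *lossless for $\alpha$* if $\|K_\phi-\tilde K_\alpha\|\to0$ in probability for every mixture satisfying Assumption 1.

A finitely supported $m$ describes the last hidden layer of any network, with a separate scale for each neuron. A general $m$ also covers expected kernels at infinite width. Nothing is assumed about earlier layers.

## 3 Main results

Define

$$\rho_2=\frac2\pi=0.6366\ldots,\qquad \rho_3=\max_{t\ge0}\frac{2\varphi(t)^2}{\mathbb P(\xi>t)}=0.8098\ldots,$$

where the maximum is attained at $t_*\approx0.612$ [5]. For $z\sim\mathcal N(0,I_p)$, the squared norms of the projections of $f$ on the first two Hermite levels are

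$$W_1[f]=\|\mathbb E[f(z)z]\|^2,\qquad W_2[f]=\tfrac12\|\mathbb E[f(z)(zz^{\sf T}-I_p)]\|_F^2.$$

**Theorem 1 (Low-degree weight of quantized functions).** *For every $p$ and every measurable $f:\mathbb R^p\to\mathbb R$,*

$$W_1[f]+W_2[f]\le\rho\;\mathbb E f(z)^2,\tag{2}$$

*where $\rho=\rho_2$ if $f$ is binary, $\rho=\rho_3$ if $f$ is ternary, and $\rho=1-e/(4\pi q^2)$ if $f$ takes at most $q$ values. The first two constants are attained by $\operatorname{sign}(z_1)$ and $\operatorname{sign}(z_1)1_{|z_1|>t_*}$.*

**Remark 1 (On the hypotheses).** Adding level two does not raise the level-one constant. Adding level three would, as $\operatorname{sign}(z_1)$ shows. The alphabet also matters. The centered indicator of $\{z_1>0.8\}$ is two-valued and has ratio $0.663>\rho_2$. Activations with an additive offset therefore fall under the third case of the theorem.

Our main result turns (2) into an exact criterion for compression.

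**Theorem 2 (Thresholds for lossless compression).** *Let $\rho=\rho_2$ in the binary case and $\rho=\rho_3$ in the ternary case.*

*(i) If $\gamma>\rho$, there is $\delta=\delta(\alpha,c)>0$ with the following property. For every binary (respectively ternary) representation $\phi$, some centered two-class mixture satisfying Assumption 1 has*
$$\liminf_{p\to\infty}\mathbb P\big(\|K_\phi-\tilde K_\alpha\|>\delta\big)>0.$$

*(ii) If $\gamma\le\rho$, a lossless binary (respectively ternary) representation is computed by a network with two hidden layers. Its weights lie in $\{0,\pm1\}$ up to one scale per layer, and its biases are real. The first layer has polynomially many sign units, and the second has $\lceil n\log^2n\rceil$ units.*

The two low-rank terms of (1) thus behave differently. The coefficient $\alpha_2$ is unconstrained, while $\alpha_3$ costs exactly as much as $\alpha_1$.

**Remark 2 (On the scope).** The compressed network may depend on $n$, $p$, the original network and the data scale. This scale is the only statistic that Algorithm 1 of [1] estimates. Part (i) does not cover networks fitted to the class covariances or to the sample. As in the theory of [1], the resource under study is precision, and we have not optimized the width of the first layer in (ii).

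**Corollary 1 (Ridge shifts and arbitrary levels).**

*(i) The least $s\ge0$ for which $\tilde K_\alpha+sI_n$ has a lossless binary or ternary representation is $\tau^2(\gamma/\rho-1)_+$, with $\rho=\rho_2$ or $\rho_3$ respectively.*

*(ii) If $\gamma\ge1$, no $q$-valued representation is lossless, for any fixed $q$. If $\gamma<1$, the least admissible $q$ satisfies*
$$\frac{e}{4\pi(1-\gamma)}\le q^2\le(1+o(1))\frac{\sqrt3\,\pi}{2(1-\gamma)},$$
*where $o(1)\to0$ as $\gamma\uparrow1$.*

For example, one layer with the activation $0.2t^2+t$ used in [1] has $\gamma=1$ after centering. No fixed number of activation bits reproduces its CK.

**Corollary 2 (ReLU networks).** *For the centered ReLU network with $L$ hidden layers, a lossless representation exists in exactly the following cases.*

| Target kernel | Ternary | Binary |
|---|---|---|
| CK | $L\ge3$ | $L\ge4$ |
| NTK | $L\ge2$ | $L\ge2$ |

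In the second row, the Gram matrix of the quantized features reproduces the NTK of the original network.

## 4 Numerical values for ReLU networks

We prove Corollary 2 by evaluating $\gamma$. Put

$$a=\frac{\pi}{2(\pi-1)}=0.73347\ldots,\qquad b=\frac1{2(\pi-1)}=0.23347\ldots.$$

For the CK at layer $\ell$, the recursions of [1] give

$$\alpha_1/\tau^2=a^\ell,\qquad \gamma_\ell=a\gamma_{\ell-1}+ba^{2\ell-2},\qquad\gamma_0=1.$$

For the NTK, with the diagonal computed in [1, Appendix A.2], they give $\gamma=N_\ell/k_\ell$, where

$$N_\ell=\gamma_\ell+aN_{\ell-1}+2b\ell a^{2\ell-2},\qquad k_\ell=1+2ak_{\ell-1},\qquad N_0=k_0=1.$$

| $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\gamma$ for the CK | 0.9669 | 0.8348 | 0.6799 | 0.5350 |
| $\gamma$ for the NTK | 0.8786 | 0.6337 | 0.4157 | 0.2577 |

The CK row decreases, since $\gamma_\ell\le(a+b)\gamma_{\ell-1}$. For the NTK, $N_{\ell-1}\ge\ell a^{\ell-1}$. Hence for $\ell\ge3$,
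$$N_\ell\le1+(a+2ba^2)N_{\ell-1}\le1+N_{\ell-1},\qquad k_\ell\ge k_{\ell-1}+3,$$
and the ratio stays below $2/\pi$. Theorem 2 now gives Corollary 2.

The sum in (2) is essential here. For the ReLU CK, $\alpha_1/\tau^2<0.74$ and $\alpha_3/\tau^2<0.3$ at every depth. Bounding each level separately would exclude no ternary case.

**Remark 3 (On the scheme of [1]).** Algorithm 1 of [1] uses $L-1$ two-valued layers followed by a three-valued one, all with i.i.d. weights. In its recursion, $\alpha_1/\tau^2$ is the product of the squared correlations between the activations and their Gaussian inputs. By [5], this product is at most $\rho_2^{L-1}\rho_3$, which is less than $a^L$ for all $L\ge2$. Its matching equations therefore have no exact solution for these ReLU networks, so the positive cases of Corollary 2 also need a different construction.

## 5 Conclusion and perspectives

On high-dimensional Gaussian mixtures, the single number $(\alpha_1+\alpha_3)/\tau^2$ decides whether a wide network has a lossless binary or ternary replacement. The thresholds are those of scalar quantization, even though the replacement may be arbitrarily deep. Exact thresholds for larger or shifted alphabets remain open, as does the case of representations fitted to the sample.

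## A Proofs of theorems and auxiliary results

### A.1 Proof of Theorem 1

#### A.1.1 Setup and notations

The two equality cases are direct computations. For the inequality, suppose $f$ takes values in a finite set $A$, and put

$$g_A(y)=\max_{v\in A}(2vy-v^2)=y^2-\operatorname{dist}(y,A)^2.$$

It suffices to prove

$$\mathbb E g_A(Q)\le\rho\,\mathbb EQ^2\tag{3}$$

for every centered polynomial $Q(z)$ of degree at most two. Indeed, let $Pf$ be the projection of $f$ on levels one and two, and take $Q=Pf/\rho$. Since $2fQ-f^2\le g_A(Q)$, (3) gives
$$\frac2\rho\,\mathbb E(Pf)^2-\mathbb Ef^2\le\frac1\rho\,\mathbb E(Pf)^2,$$
which is (2).

We prove (3) for a larger class of laws. Let $S_\mu$ be a sum of $N_\mu\sim\mathrm{Poisson}(\mu)$ independent standard exponential variables. For $V\ge0$, define

$$Y_{V,0}=\sqrt V\xi,\qquad Y_{V,\lambda}=\lambda(S_\mu-\mu)\quad\text{with }\mu=\frac V{2\lambda^2}\text{ if }\lambda\ne0.$$

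For a finitely supported measure $\nu=\sum_jV_j\delta_{\lambda_j}$, let $Y_\nu$ be the sum of independent variables $Y_{V_j,\lambda_j}$. It is centered, has variance $|\nu|=\sum_jV_j$, and satisfies

$$\mathbb Ee^{sY_\nu}=e^{\Lambda(s)},\qquad\Lambda(s)=\frac{s^2}2\int\frac{\nu(d\lambda)}{1-\lambda s},\qquad s\in i\mathbb R.\tag{4}$$

After a rotation, $Q=\sum_k\big(b_kz_k+\frac{l_k}2(z_k^2-1)\big)$. The log-characteristic function of the $k$th term is

$$\frac{b_k^2s^2}{2(1-l_ks)}-\frac{\log(1-l_ks)+l_ks}{2}=\frac{s^2}2\left(\frac{b_k^2}{1-l_ks}+\int_0^{l_k}\frac{\lambda\,d\lambda}{1-\lambda s}\right).$$

So $Q$ satisfies (4) with a compactly supported positive measure of mass $\mathbb EQ^2$. Discretizing this measure exhibits $Q$ as a limit in law of variables $Y_\nu$ with the same variance. Since $g_A$ is Lipschitz, it is enough to prove (3) for the $Y_\nu$.

#### A.1.2 Reduction to one atom

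**Lemma 1.** *Let $g$ be continuous and piecewise linear with finitely many pieces. Let $\rho>0$ and $F(\nu)=\mathbb Eg(Y_\nu)-\rho|\nu|$. Then every finitely supported $\nu$ satisfies*
$$F(\nu)\le\sup_{V\ge0,\ \lambda\in\mathbb R}F(V\delta_\lambda).$$

*Proof.* Suppose the given measure has $k$ atoms, all in $[-R,R]$. Fix $\eta>0$ and take $\xi$ independent of $Y_\nu$. On the set of parameters $(V_j,\lambda_j)_{j\le k}\in([0,\infty)\times[-R,R])^k$, consider

$$\Phi=\mathbb Eg(Y_\nu+\eta\xi)-\rho|\nu|+\eta e^{-|\nu|}.$$

This function is continuous and tends to $-\infty$ as $|\nu|\to\infty$, so it attains its maximum. We claim that the maximizing measure has at most one atom.

Otherwise, after relabeling, $V_1,V_2>0$ and $\lambda_1\ne\lambda_2$ at the maximum. Near that point define

$$\mathcal L=2(\lambda_1\partial_{V_1}-\lambda_2\partial_{V_2})^2+\frac{\lambda_1+\lambda_2}{\lambda_1-\lambda_2}(\partial_{V_1}-\partial_{V_2})-\sum_{j=1}^2\frac{\lambda_j}{V_j}\partial_{\lambda_j}.$$

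Write $r_j=(1-\lambda_js)^{-1}$. Then $\lambda_jsr_j=r_j-1$ and $r_1-r_2=(\lambda_1-\lambda_2)sr_1r_2$. Therefore

$$e^{-\Lambda}\mathcal Le^{\Lambda}=\frac{s^2}2\Big[(r_1-r_2)^2+(2r_1r_2-r_1-r_2)-\sum_{j=1}^2(r_j^2-r_j)\Big]=0.$$

The function $g$ is an affine function plus a finite combination of functions $|y-t|$, and

$$\mathbb E|Y_\nu+\eta\xi-t|=\frac2\pi\int_0^\infty\Big(1-\operatorname{Re}\,e^{\Lambda(iy)-\eta^2y^2/2-ity}\Big)\frac{dy}{y^2}.$$

The first and second parameter derivatives of $e^{\Lambda(iy)}$ are $O(y^2(1+y)^4)$, locally uniformly in the parameters. We may thus differentiate under the integral, and we obtain $\mathcal L\,\mathbb Eg(Y_\nu+\eta\xi)=0$. Also $\mathcal L|\nu|=0$, so

$$\mathcal L\Phi=2\eta(\lambda_1-\lambda_2)^2e^{-|\nu|}>0.$$

At the maximum, however, the second-order term of $\mathcal L\Phi$ is nonpositive and $\partial_{V_1}\Phi=\partial_{V_2}\Phi=0$. Moreover $\lambda_j\partial_{\lambda_j}\Phi\ge0$, whether $|\lambda_j|<R$ or $|\lambda_j|=R$. Hence $\mathcal L\Phi\le0$. This contradiction proves the claim.

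Finally, $|\Phi-F|\le(\operatorname{Lip}(g)+1)\eta$ everywhere. Let $\eta\to0$. ∎

It remains to prove (3) for the variables $Y_{V,\lambda}$. The case $V=0$ is trivial.

#### A.1.3 Poisson identities

For $\mu,u>0$, let $D=N_\mu-N_u$ be a difference of independent Poisson variables, and put $\pi_k=\pi_k(u)=\mathbb P(D=k)$. With $\zeta=2\sqrt{\mu u}$ and the modified Bessel functions $I_k$,

$$\pi_0=e^{-\mu-u}I_0(\zeta),\qquad\pi_1=e^{-\mu-u}\frac{2\mu}\zeta I_1(\zeta),\qquad\pi_{-1}=\frac u\mu\pi_1.\tag{5}$$

Realize $S_\mu$ as the time of the $N_\mu$th arrival of a unit-rate Poisson process, and $N_u$ as the number of arrivals in $[0,u]$. By lack of memory, $\mathbb E(S_\mu-u)_+=\mathbb ED_+$. Subtracting the common mean gives $\mathbb E(u-S_\mu)_+=\mathbb ED_-$. The density of $S_\mu$ at $u>0$ is $\pi_1(u)$.

We also use the rules

$$\partial_\mu\mathbb Eh(D)=\mathbb E[h(D+1)-h(D)],\qquad\partial_u\mathbb Eh(D)=\mathbb E[h(D-1)-h(D)].\tag{6}$$

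The identity $\mathbb E[N_\mu h(N_\mu)]=\mu\,\mathbb Eh(N_\mu+1)$ gives $\mathbb ED_+=\mu\mathbb P(D\ge0)-u\mathbb P(D\ge2)$. Hence

$$\begin{aligned}\mathbb ED_+&=\mu(\pi_0+\pi_{-1})-(u-\mu)\mathbb P(D\ge1),\\ \mathbb ED_-&=\mu(\pi_0+\pi_{-1})-(\mu-u)\mathbb P(D\le0).\end{aligned}\tag{7}$$

Amos [13] proved that, for $k\ge0$ and $\zeta>0$,

$$k+\tfrac12+\sqrt{\zeta^2+(k+\tfrac12)^2}\ \le\ \frac{\zeta I_k(\zeta)}{I_{k+1}(\zeta)}\ \le\ k+\tfrac12+\sqrt{\zeta^2+(k+\tfrac32)^2}.\tag{8}$$

By (5), the quantity $\Delta(u)=\pi_1+\pi_{-1}-2\pi_0$ has the sign of $\mu+u-\zeta I_0/I_1$. Since
$$(\mu+u-\tfrac12)^2=\zeta^2+\tfrac14+(u-\mu)^2-(\mu+u),$$
the bounds (8) with $k=0$ yield

$$\Delta(u)<0\ \text{ if }(u-\mu)^2<\mu+u,\qquad\Delta(u)>0\ \text{ if }(u-\mu)^2>\mu+u+2.\tag{9}$$

#### A.1.4 The binary and $q$-valued cases

Apply (7) with $u=\mu$, use the integral formulas for $I_0$ and $I_1$, and substitute $w=2\sin(t/2)$:

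$$\mathbb E|S_\mu-\mu|=\frac{2\mu}\pi\int_0^\pi e^{-2\mu(1-\cos t)}(1+\cos t)\,dt=\frac{4\mu}\pi\int_0^2e^{-\mu w^2}\sqrt{1-\tfrac{w^2}4}\,dw\le2\sqrt{\frac\mu\pi}.$$

Thus $\mathbb E|Y_{V,\lambda}|\le\sqrt{2V/\pi}$ for all $\lambda$. For $A=\{\pm1\}$ we have $g_A(y)=2|y|-1$. Since $2\sqrt{2V/\pi}-1\le2V/\pi$, this proves (3) with $\rho=\rho_2$.

Now let $|A|\le q$. Let $U$ have differential entropy $h(U)$, and let $\hat U$ be its nearest point in $A$. Then $h(U)\le\log q+h(U-\hat U)$, and therefore

$$\mathbb E\operatorname{dist}(U,A)^2\ge\frac{e^{2h(U)}}{2\pi eq^2}.$$

For $Y_{V,0}$ the right side is $V/q^2$. For $\lambda\neq0$, condition on $N_\mu=k\ge1$. The entropy power inequality gives $e^{2h}\ge k\lambda^2e^2$. Averaging over $k$,

$$\mathbb E\operatorname{dist}(Y_{V,\lambda},A)^2\ge\frac{e\mu\lambda^2}{2\pi q^2}=\frac{eV}{4\pi q^2}.$$

This is (3) with $\rho=1-e/(4\pi q^2)$.

#### A.1.5 The ternary case

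Since (2) is homogeneous, we may take $A=\{0,\pm2\}$. Then $g_A(y)=4(|y|-1)_+$. Let $F$ be as in Lemma 1, with $g=g_A$ and $\rho=\rho_3$.

First consider $\lambda=0$. With $f=2\operatorname{sign}(\xi)1_{\sqrt V|\xi|>1}$,

$$\mathbb Eg_A(\sqrt V\xi)=2\sqrt V\,\mathbb E[\xi f]-\mathbb Ef^2\le V\frac{(\mathbb E[\xi f])^2}{\mathbb Ef^2}\le\rho V.$$

So $F(V\delta_0)\le0$.

Suppose, for a contradiction, that $\sup F(V\delta_\lambda)>0$. The function $F(V\delta_\lambda)$ is continuous in $(V,\lambda)$ and is at most $4\min(\sqrt V,V/|\lambda|)-\rho V$. The supremum is therefore attained, at some $V>0$ and $\lambda\ne0$. By symmetry we may assume $\lambda>0$. By Lemma 1, this point maximizes $F$ over all finitely supported measures.

Put $\theta=1/\lambda$ and $u_\pm=\mu\pm\theta$. Let $H_+=\mathbb E(S_\mu-u_+)_+$ and $H_-=\mathbb E(u_--S_\mu)_+$. In the coordinates $(\mu,\theta)$,

$$F=\frac{4(H_++H_-)}\theta-\frac{2\rho\mu}{\theta^2}.$$

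Whenever $u_\pm>0$, (6) and (7) give

$$\partial_\mu H_\pm=\pi_0(u_\pm),\qquad H_\pm-\theta\,\partial_\theta H_\pm=\mu(\pi_0+\pi_{-1})(u_\pm).\tag{10}$$

**Case 1: $\theta\ge\mu$.** Here $H_-=0$ at the maximizer, while $H_-\ge0$ everywhere. The same point therefore maximizes the smooth function obtained by deleting $H_-$ from $F$. By (10), stationarity reads

$$\pi_0(u)=\pi_{-1}(u)=\frac\rho{2\theta},\qquad u=u_+.$$

By (5) and (8), the first equality implies
$$2u=\frac{\zeta I_0}{I_1}\le\tfrac12+\sqrt{4\mu u+\tfrac94}.$$
If $\theta>1$, then $u>1$, and squaring gives $4u\theta\le2u+2<4u$, which is absurd. So $\theta\le1$.

For this fixed $\theta$, the derivative of $\mathbb P(N_\mu=N_{\mu+\theta})$ in $\mu$ is $\Delta(\mu+\theta)$. By (9), it is negative for all $\mu>0$. Thus $\pi_0(u)\le e^{-\theta}$, and
$$\rho\le2\theta e^{-\theta}\le 2/e<0.74,$$
a contradiction.

**Case 2: $\theta<\mu$.** Write $\Pi_k=\pi_k(u_+)+\pi_k(u_-)$. By (10), stationarity gives
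$$\Pi_0=\Pi_{-1}=\frac{\rho}{2\theta}.$$

The variable $Y_{V,\lambda}$ has a smooth density near $\pm1$, with values $\theta\pi_1(u_\pm)$ at these points. The right derivative of $t\mapsto F(V\delta_\lambda+t\delta_0)$ at $0$ is therefore $2\theta\Pi_1-\rho$. By maximality it is nonpositive. Hence $\Pi_1\le\Pi_0=\Pi_{-1}$, which has two consequences.

First, $\Delta(u_+)+\Delta(u_-)\le0$. By (9),

$$\theta^2\le\mu+u_++2<3\mu+2.\tag{11}$$

Second, (5) gives $\Pi_{-1}-\Pi_1=\frac\theta\mu\big(\pi_1(u_+)-\pi_1(u_-)\big)$, so

$$\pi_1(u_+)\ge\pi_1(u_-).\tag{12}$$

We show that (11) and (12) are incompatible. Let $w(u)=\sqrt{4\mu u+9/4}$, $w_\pm=w(u_\pm)$ and $\bar w=(w_++w_-)/2$. From $(I_1/\zeta)'=I_2/\zeta$ and (8),

$$\partial_u\log\pi_1=-1+\frac{2\mu I_2}{\zeta I_1}\le-1+\frac{2\mu}{w+3/2}.$$

Integrate from $u_-$ to $u_+$, using $2\mu\,du=w\,dw$. By (12) and Jensen's inequality,

$$2\theta\le\int_{w_-}^{w_+}\frac{w\,dw}{w+3/2}\le\frac{(w_+-w_-)\bar w}{\bar w+3/2}=\frac{4\mu\theta}{\bar w+3/2}.$$

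Therefore

$$\bar w\le2\mu-\tfrac32.\tag{13}$$

Put $B=4\mu^2+9/4$, so that $w_\pm^2=B\pm4\mu\theta$. Squaring (13) gives $w_+w_-\le B-12\mu$. Squaring again gives
$$\theta^2\ge\frac{3B}{2\mu}-9>6\mu-9.$$
Together with (11), this forces $\mu<11/3$.

On the other hand, $\bar w$ decreases in $\theta$, and $\theta<\mu$. Hence
$$\bar w\ge\tfrac12\Big(\sqrt{8\mu^2+\tfrac94}+\tfrac32\Big)>\sqrt2\,\mu+\tfrac34.$$
Then (13) forces $\mu>9/(8-4\sqrt2)>3.8$. This contradicts $\mu<11/3$.

Both cases are impossible, so $F\le0$. This completes the proof of Theorem 1. ∎

### A.2 Proof of Theorem 2(i)

The only properties of the alphabet that we use are inequality (2) and $\gamma>\rho$. We show that an accurate representation has level-one weight nearly $\alpha_1$ or more, and level-two weight nearly $\alpha_3$ or more.

**The mixtures.** Fix $0<\varepsilon<1/3$ and put $\delta=\varepsilon^3$. Let $\mathcal G$ be the convex set of symmetric matrices with $\operatorname{tr}G=0$ and $\|G\|\le3$. Consider two centered classes with $n_1=\lfloor n/2\rfloor$ and
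$$C_a=I_p+\varepsilon G_a,\qquad G_a\in\mathcal G.$$
Every sequence of such mixtures satisfies Assumption 1.

Let $e_p$ be the supremum of $\mathbb P(\|K_\phi-\tilde K_\alpha\|>\delta)$ over $\mathcal G^2$. If $\liminf e_p>0$, choose for each $p$ a pair achieving at least $e_p/2$, and we are done. Otherwise, pass to a subsequence on which $e_p\to0$. We derive a contradiction when $\varepsilon$ is small in terms of $\alpha$ and $c$.

Draw $G_1,G_2$ independently of each other and of $\phi$, with density proportional to $\exp(-p\|G\|_F^2/4)$ on $\mathcal G$. This is the traceless Gaussian orthogonal ensemble, conditioned on an event of probability tending to one. In particular, $\|G_1-G_2\|_F^2/p\to2$ in probability. Since $\mathcal G$ is convex, the Brascamp–Lieb inequality [14] gives

$$\operatorname{Var}h(G)\le\frac2p\,\mathbb E\|\nabla h(G)\|_F^2\quad\text{for smooth }h.\tag{14}$$

**Truncation.** The diagonal entries of $\tilde K_\alpha$ tend to $\tau^2$ in probability, uniformly over the indices and over these mixtures. So, with high probability, $\|\phi(x_i)\|^2\le M:=\tau^2+2\delta$ for all $i$. The same holds for an extra independent point $x_0\sim\mathcal N(0,I_p/p)$, because $0\in\mathcal G$.

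Redefine $\phi(x)$ to be $\phi(x_0)$ wherever $\|\phi(x)\|^2>M$. If $x_0$ itself violates the bound, replace the measure $m$ by zero. This preserves the alphabets and the independence from $G_1,G_2$ and the data. It leaves $K_\phi$ unchanged with high probability. We may therefore assume $\|\phi\|^2\le M$ everywhere.

For $k=1,2$, let
$$\mathcal W_k=\mathbb E\int W_k\big[z\mapsto f_\omega(C_1^{1/2}z/\sqrt p)\big]\,m(d\omega),$$
where the expectation is over $\phi$ and $G_1$. By Theorem 1,

$$\mathcal W_1+\mathcal W_2\le\rho M.\tag{15}$$

**Level one.** Write the points of the first class as $x_i=C_1^{1/2}z_i/\sqrt p$, and let $Z=[z_1,\ldots,z_{n_1}]$. Put

$$U_1=\Big\|\frac1{n_1}\sum_{i\le n_1}\phi(x_i)\otimes z_i\Big\|^2=\frac{\operatorname{tr}(K^{(1)}Z^{\sf T}Z)}{n_1^2},$$

where $K^{(1)}$ is the block of $K_\phi$ indexed by that class. Separating diagonal and off-diagonal terms gives $\mathbb EU_1\le\mathcal W_1+Mp/n_1$.

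The two low-rank terms in (1) are positive semidefinite. So, with high probability,

$$K^{(1)}\succeq\alpha_1(1-3\varepsilon)\frac{Z^{\sf T}Z}{p}+(\tau^2-\alpha_1-\delta)I.$$

In probability, $\operatorname{tr}[(Z^{\sf T}Z)^2]/(pn_1^2)\to1+2c$ and $\operatorname{tr}(Z^{\sf T}Z)/n_1^2\to2c$. As $U_1\ge0$, Fatou's lemma gives
$$\liminf\mathbb EU_1\ge\alpha_1(1-3\varepsilon)(1+2c)+2c(\tau^2-\alpha_1-\delta).$$
Since $p/n_1\to2c$, we conclude that

$$\liminf\mathcal W_1\ge\alpha_1-3\varepsilon(1+2c)\alpha_1-6c\delta.\tag{16}$$

**Level two.** Let $v_i=1/n_1$ on the first class and $v_i=-1/n_2$ on the second. Put $U_2=p\,v^{\sf T}K_\phi v\ge0$. Let $\bar\phi(G)$ be the mean of $\phi(x)$ for $x\sim\mathcal N(0,(I+\varepsilon G)/p)$. Then

$$\mathbb EU_2\le p\,\mathbb E\|\bar\phi(G_1)-\bar\phi(G_2)\|^2+Mp\|v\|^2.$$

With high probability,

$$U_2\ge\alpha_1p\|Xv\|^2+\frac{\alpha_3}p\|C_1-C_2\|_F^2+(\tau^2-\alpha_1-\delta)\,p\|v\|^2.$$

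Here $p\|v\|^2\to4c$. Also $Xv$ is centered Gaussian with covariance $(C_1/n_1+C_2/n_2)/p$, so $p\|Xv\|^2\to4c$ in probability. By Fatou's lemma again,

$$\liminf\,p\,\mathbb E\|\bar\phi(G_1)-\bar\phi(G_2)\|^2\ge2\varepsilon^2\alpha_3-12c\delta.\tag{17}$$

With $C=I+\varepsilon G$, differentiating the Gaussian density gives

$$\nabla_G\,\mathbb E_zf_\omega(C^{1/2}z/\sqrt p)=\frac\varepsilon2\,C^{-1/2}\,\mathbb E_z\big[f_\omega(C^{1/2}z/\sqrt p)(zz^{\sf T}-I)\big]\,C^{-1/2}.$$

The squared Frobenius norm of this gradient is at most $\frac{\varepsilon^2}{2}(1-3\varepsilon)^{-2}$ times the corresponding weight $W_2$. Projecting on traceless matrices can only reduce it. Apply (14) for each $\omega$, conditionally on $\phi$, and integrate:

$$p\,\mathbb E\|\bar\phi(G_1)-\bar\phi(G_2)\|^2\le\frac{2\varepsilon^2}{(1-3\varepsilon)^2}\,\mathcal W_2.$$

With (17) and $\delta=\varepsilon^3$, this yields

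$$\liminf\mathcal W_2\ge(1-3\varepsilon)^2(\alpha_3-6c\varepsilon).\tag{18}$$

Together, (15), (16) and (18) give $\alpha_1+\alpha_3\le\rho\tau^2+O(\varepsilon)$, with a constant depending only on $\alpha$ and $c$. For small $\varepsilon$ this contradicts $\gamma>\rho$. ∎

### A.3 Proof of Theorem 2(ii)

Let $\sigma$ be a step function with finitely many jumps, odd away from its jumps, such that

$$r:=\frac{(\mathbb E[\xi\sigma(\xi)])^2}{\mathbb E\sigma(\xi)^2}\ge\gamma\quad\text{and}\quad r>0.$$

We construct a lossless network whose last activation is $\sigma$. The choices $\operatorname{sign}(t)$ and $\operatorname{sign}(t)1_{|t|>t_*}$ have $r=\rho_2$ and $r=\rho_3$, and give the theorem.

**The expected kernel.** Put $u_j=\alpha_j/(r\tau^2)$ for $j=1,2,3$, and $u_4=1-u_1-u_3\ge0$. Define

$$h(x)=\sqrt{u_1}\langle g_1,x\rangle+\sqrt{u_2}\,g_2(\|x\|^2-1)+\sqrt{u_3}\langle g_3,x^{\otimes2}\rangle+\sqrt{u_4}\langle g_4,x^{\otimes3}\rangle,$$

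where all entries of $g_1,\ldots,g_4$ are independent standard normals. Given $X$, let $R$ be the covariance matrix of $(h(x_i))_i$.

Standard Gaussian concentration gives, with high probability,
$$\|X\|=O(1),\qquad\max_{i,j}|x_i^{\sf T}x_j-1_{i=j}|\le p^{-1/2}\log p.$$
Also, $\|\chi\|$ is bounded in probability, and the vector $(\|x_i\|^2-1)_i$ differs from $\chi$ by $o(1)$ in norm. Here and below, error terms are in probability. In spectral norm, the entrywise powers of $X^{\sf T}X$ satisfy

$$(X^{\sf T}X)^{\circ2}=I+\tfrac1pJTJ^{\sf T}+o(1),\qquad(X^{\sf T}X)^{\circ3}=I+o(1).$$

The first estimate is from [15]; it is also [1, Theorem 1] for one layer with activation $t^2-1$. The second follows from the entrywise bound. Hence $\|R\|$ is bounded in probability, and

$$r\tau^2R+(1-r)\tau^2I=\tilde K_\alpha+o(1).\tag{19}$$

Let $\kappa^2=\tau^2/\mathbb E\sigma(\xi)^2$ and $\bar K_{ij}=\kappa^2\,\mathbb E_h[\sigma(h(x_i))\sigma(h(x_j))]$. The numbers $s_i=\sqrt{R_{ii}}$ tend to one uniformly, so $\bar K_{ii}=\tau^2+o(1)$ uniformly. Because $\sigma$ is odd, Mehler's expansion gives, for $i\ne j$,

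$$\bar K_{ij}=d_id_jR_{ij}+O(|R_{ij}|^3),\qquad d_i=\frac{\kappa\,\mathbb E[\xi\sigma(s_i\xi)]}{s_i}.$$

The $d_i$ converge uniformly to a common limit whose square is $r\tau^2$. The remainder matrix has norm $O(np^{-3/2}\log^3p)=o(1)$. By (19), $\|\bar K-\tilde K_\alpha\|\to0$.

**Finite width.** Take $d=\lceil n\log^2n\rceil$ independent copies $h_1,\ldots,h_d$, and set
$$\phi(x)=\kappa d^{-1/2}\big(\sigma(h_k(x))\big)_{k\le d}.$$
Given $X$, the matrix $K_\phi$ is an average of $d$ independent positive semidefinite matrices with norm $O(n)$ and mean $\bar K$. The matrix Bernstein inequality [16] gives

$$\mathbb E_h\|K_\phi-\bar K\|=O\Big(\sqrt{\|\bar K\|\,n\log n/d}+n\log n/d\Big)\to0.$$

So $\phi$ is lossless.

**Ternary weights.** We use the identities

$$4yy'=(y+y')^2-(y-y')^2,\qquad6y^2y'=(y+y')^3-(y-y')^3-2y'^3,$$
$$24yy'y''=\sum_{s,s'=\pm1}ss'(y+sy'+s'y'')^3.$$

They let us write
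$$h_k(x)=c_{k0}+\sum_{j\le N}c_{kj}(w_j^{\sf T}x)^{e_j},$$
where $N=O(p^3)$, $e_j\in\{1,2,3\}$, and each $w_j\in\{0,\pm1\}^p$ has at most three nonzero entries. The pairs $(w_j,e_j)$ do not depend on $k$. With high probability, all $|c_{kj}|\le p^2$ and all $|w_j^{\sf T}x_i|\le4$.

Let $\eta=p^{-9}$. On $[-4,4]$, rounding $t^{e_j}$ to a multiple of $\eta$ gives a step function with $O(1/\eta)$ jumps of size $\eta$. So $t^{e_j}$ is within $\eta$ of a constant plus $\frac\eta2\sum_l\pm\operatorname{sign}(t-b_{jl})$.

The first layer consists of $p^2/\eta$ copies of each unit $\operatorname{sign}(w_j^{\sf T}x-b_{jl})$. Round each $c_{kj}$ to a multiple of $\eta$, and realize that multiple by connecting the corresponding number of copies. This gives second-layer pre-activations $\tilde h_k$ with weights in $\frac{\eta^2}2\{0,\pm1\}$ and

$$|\tilde h_k(x_i)-h_k(x_i)|=O(Np^2\eta)=O(p^{-4}).$$

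Given $X$, each $h_k(x_i)$ is Gaussian with variance near one. The probability that any of them lies within $O(p^{-4})$ of a jump of $\sigma$ is $O(ndp^{-4})=o(1)$. With high probability, the network therefore outputs exactly $\phi(x_i)$ for every $i$. ∎

### A.4 Proof of Corollary 1

Adding $sI_n$ to (1) replaces $\tau^2$ by $\tau^2+s$ and changes nothing else. Part (i) therefore follows from Theorem 2.

For part (ii), apply Section A.2 with the third constant of Theorem 1. It shows that a lossless $q$-valued representation requires $\gamma\le1-e/(4\pi q^2)$.

Conversely, the optimal $q$-level quantizer of $\xi$ is unique, hence odd. Its mean squared error satisfies $D_q\sim\sqrt3\,\pi/(2q^2)$ as $q\to\infty$ [6]. Its levels are the conditional means of its cells, so it has $r=1-D_q$. Section A.3 then gives a lossless $q$-valued representation whenever $D_q\le1-\gamma$. ∎
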